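\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Batch}{\mathtt{BATCH}}
\newcommand{\eps}{\varepsilon}

\title{A Short Stability Proof for the $c^p$-BATCH Policy\\
in Dynamic Vehicle Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a robot that services tasks in a bounded region, where arrivals are Poisson and service times are i.i.d.\ with a finite second moment. Under the $c^p$-$\Batch$ policy of Botros \textit{et al.}, the robot orders the outstanding tasks so as to minimize the $p$-norm of their projected times in the system, services the first $\eta$-fraction of them, and plans again. The main theorem of that work states that the expected number of outstanding tasks stays bounded at every load factor below one. We give a short and complete proof of this theorem for all $1\leq p<\infty$ and $0<\eta\leq1$. Reordering a fixed number of consecutive tasks shows that an inefficient stretch of an optimal tour, unless it comes near the start, leaves behind only a few tasks of about the age of its oldest one. A counting argument then bounds the total travel, and stability follows from the formula for the mean workload of an $M/G/1$ queue. The proof uses no induction over tours and no bound on how long tasks have waited.
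\end{abstract}

\begin{IEEEkeywords}
Dynamic Vehicle Routing; Planning and Scheduling; Stability of Queues
\end{IEEEkeywords}

\section{Introduction}
In the Dynamic Vehicle Routing Problem (DVRP), requests for service appear over time at random places, and vehicles must keep deciding which one to visit next. The model describes repair services, monitoring by drones, and other robotic systems~\cite{bertsimas,bullo}.

Congestion is measured by the load factor, which for one vehicle is $\rho=\lambda\bar s$, the arrival rate times the mean service time. Only a fraction $1-\rho$ of the vehicle's time is available for travel. A policy that is to be stable for every $\rho<1$ must therefore travel very little per task when the queue is long. Shortest tours do so automatically, but they ignore how long each task has waited. The $c^p$-$\Batch$ policy of Botros, Gilhuly, Wilde, Sadeghi, Alonso-Mora, and Smith~\cite{botros} gives priority to old tasks and accepts longer tours in return. Their main theorem~\cite[Theorem~3]{botros} states that it is stable for every $\rho<1$ nonetheless.

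In this paper, we give a simpler proof of that theorem. The difficulty is that a single tour can be long: when $p>1$, widely separated ages force the vehicle to take the tasks oldest first, wherever they lie. We therefore bound the travel over a whole period of congestion, and not tour by tour. We show that the tasks arriving in one time window can be responsible for only a bounded number of inefficient stretches, and that this number does not depend on the width of the window. Taking wide windows makes the total loss negligible.

\textbf{Related Work:}
The stochastic model goes back to Bertsimas and van Ryzin~\cite{bertsimas}. Policies that execute all or part of a shortest tour are shown to be stable in~\cite{bullo,pavone}, through a recursion for the expected batch size. Stability at every load below one is also known for several polling and spatial queueing systems~\cite{altman,foss}, and was recently shown for fixed covering routes in~\cite{cachon}. The routes in these results do not minimize an age-dependent cost.

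The closest work is~\cite{botros}, which contains the only earlier stability argument for $c^p$-$\Batch$ that we know of. It bounds the length of a tour by its cost, and the cost by means of the tour estimate of~\cite{haimovich}. Two inductions, for $\eta=1$ and for $\eta<1$, then aim at a length bound $\beta n^\kappa$ with $\kappa<1$ for tours on $n$ tasks, which is passed to the recursion of~\cite{pavone}. Two of these steps are incomplete as written. The first induction~\cite[Theorem~1]{botros} replaces $\kappa\geq1/2$ by $(p\kappa+1)/(p+1)$. Repeating this drives the exponent to $1$, whereas the recursion needs one exponent for all iterations. In the second~\cite[Theorem~2]{botros}, the required bound on the ages of the tasks is only outlined. We neither use nor prove these intermediate statements.

Our tools are classical. Visiting points cell by cell is the usual way to build a short tour~\cite{bhh,karp}, and local exchanges are used to bound the lengths of locally optimal tours in~\cite{chandra}. Looking back to the last time a queue was short follows Loynes~\cite{loynes}, and numbering service times in order of service is a standard queueing device. The $M/G/1$ workload appears as a lower bound for spatial queues in~\cite{altman,cachon}, while here a slightly slower queue supplies an upper bound.

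\textbf{Contributions:}
First, we prove an exchange property of $c^p$-minimizing tours in a bounded region that holds for arbitrary task ages (Lemma~\ref{lem:exchange}). Second, we turn it into a deterministic bound on the travel over any number of iterations (Lemma~\ref{lem:travel}). Finally, we deduce stability in the model of~\cite{botros} for all $\rho<1$, $p\in[1,\infty)$, and $\eta\in(0,1]$ by one argument (Theorem~\ref{thm:stability}). The only result that the proof imports is the Pollaczek--Khinchine mean formula.

\section{Problem Formulation}
\label{sec:problem}
We use the model of~\cite{botros}. Tasks arrive according to a Poisson process of rate $\lambda>0$, at i.i.d.\ locations in an environment $\mathcal E\subset\mathbb R^d$. Their service times are independent copies of a nonnegative random variable $s$ with mean $\bar s$ and finite second moment. Service times are independent of arrival times and locations, and are not revealed in advance.

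A single vehicle moves at unit speed, so that lengths and travel times coincide. A fleet of $m$ vehicles is handled in~\cite{botros} by giving each vehicle one part of an equitable partition of $\mathcal E$. Each part is then a single-vehicle instance with rate $\lambda/m$, so it suffices to treat one vehicle.

Let $A(t)$ be the number of arrivals in $(0,t]$, and let $D(t)$ be the number of services completed by time $t$. The number of outstanding tasks, including any in service, is
\begin{equation}
\label{eq:balance}
N(t)=N(0)+A(t)-D(t).
\end{equation}

\begin{problem}[Stability]
Given a routing policy, decide whether it is \emph{stable} in the sense of~\cite{botros}, that is, whether $\sup_{t\geq0}\E[N(t)]<\infty$.
\end{problem}

\section{Approach}
We first recall the cost function and the policy of~\cite{botros}, and then state the queueing formula that we need.

\subsection{Vehicle Routing Cost Function}
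A tour $\pi=(x_s,\tau_1,\dots,\tau_n)$ starts at the current position $x_s$ of the vehicle and lists all outstanding tasks. Let $l_j$ be the length of the leg that ends at $\tau_j$. Let $t_i$ be the \emph{latent wait time} of $\tau_i$, which is its age at the moment of planning. For $p\in[1,\infty)$, the cost of the tour is
\begin{equation}
\label{eq:cost}
c^p(\pi)=\Big(\sum_{i=1}^n w_i^p\Big)^{1/p},\quad
w_i=t_i+\sum_{j=1}^i(l_j+\bar s).
\end{equation}
We call $w_i$ the \emph{planned time} of $\tau_i$.

\subsection{The Policy}
Fix $\eta\in(0,1]$. An \emph{iteration} of $c^p$-$\Batch$ computes a tour of the $n$ outstanding tasks that minimizes \eqref{eq:cost}, with ties broken by any rule that does not use unrevealed service times. The vehicle then services the first $\lceil\eta n\rceil$ tasks of the tour in order.\footnote{We use only that an initial segment of at least $\eta n$ tasks is serviced. Rounding down, with a minimum of one task, is covered by halving $\eta$.} If any task is outstanding afterwards, the next iteration starts at once. Otherwise the iteration ends with a return trip to a waiting position, where the vehicle idles until a task arrives. It makes no difference below whether an arrival interrupts this trip. Iteration $0$, which may be empty, starts at time $0$.

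\subsection{The Comparison Queue}
Let $X(r)=\sum_{i=1}^{A(r)}\xi_i-\mu r$, where the $\xi_i\geq0$ are i.i.d., are independent of $A$, and satisfy $\E[\xi_1^2]<\infty$ and $\lambda\E[\xi_1]<\mu$. The supremum of $X$ is distributed as the stationary workload of an $M/G/1$ queue with speed $\mu$. The Pollaczek--Khinchine formula~\cite[Ch.~VIII]{asmussen} gives its mean:
\begin{equation}
\label{eq:pk}
\E\Big[\sup_{r\geq0}X(r)\Big]
=\frac{\lambda\E[\xi_1^2]}{2(\mu-\lambda\E[\xi_1])}.
\end{equation}

\section{Stability Analysis}
We need only the following parts of Assumptions 1--3 of~\cite{botros}.

\begin{assumption}
\label{ass:load}
The load factor satisfies $\rho=\lambda\bar s<1$.
\end{assumption}
\begin{assumption}
\label{ass:region}
The environment $\mathcal E$ is bounded.
\end{assumption}
\begin{assumption}
\label{ass:start}
The system starts from a given finite set of tasks.
\end{assumption}

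Let $Q'>0$ bound all distances among points of $\mathcal E$ and the initial and waiting positions, and let $Q=Q'+\bar s$. Set
\[
\eps=\frac{1-\rho}{2+6\lambda}\in(0,1),
\]
and partition $\mathcal E$ into a finite number $q$ of \emph{cells} of diameter at most $\eps$. Define, in this order,
\begin{align*}
K&=\lceil((q+1)Q+1)/\eps\rceil, & M&=2^{p-1}K^2Q,\\
H&=(M+1)KQ/\eps, & h&=\lceil 6H/(\eps\eta)\rceil.
\end{align*}
Note that $KQ\leq H$.

A \emph{block} of a tour consists of $K$ consecutive tasks $\tau_{b+1},\dots,\tau_{b+K}$. Its \emph{length} is $l_{b+1}+\dots+l_{b+K}\leq KQ$, and its \emph{offset} is $\sum_{j\leq b}(l_j+\bar s)$. A block is \emph{costly} if its length exceeds $2\eps K$ and its offset is at least $3H$.

The idea of the first lemma is that shortening a costly block can hurt only its own $K$ tasks, while it helps every task behind it.

\begin{lemma}[Block Exchange]
\label{lem:exchange}
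Let $a$ be the largest latent wait time in a costly block of a $c^p$-minimizing tour. Then at most $M$ of the tasks after the block have latent wait time at least $a-H$.
\end{lemma}
\begin{proof}
Let $z\geq3H$ be the offset of the block, and put $w=a+z+H$. Reorder the block so that tasks in the same cell are consecutive. The legs into the first task of each cell, and the leg leaving the block if there is one, have length at most $Q$. The other legs of the block have length at most $\eps$. Together these legs have length at most
\[
(q+1)Q+\eps K\leq2\eps K-1,
\]
compared with more than $2\eps K$ before. Hence the planned time of every task after the block falls by at least $1$. Tasks before the block are unaffected.

In both orders, the planned time of a task $\tau_i$ in the block lies in $[t_i+z,\,t_i+z+KQ]\subset[0,w]$. By the mean value theorem, the contribution of the block to $\sum_i w_i^p$ rises by at most $K\cdot KQ\cdot pw^{p-1}$.

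Suppose that $r$ tasks after the block have latent wait time at least $a-H$. The new planned time of each is at least $a-H+z\geq w/2$, so its contribution falls by at least $p(w/2)^{p-1}$. Since the original tour is optimal,
\[
rp(w/2)^{p-1}\leq K^2Q\,pw^{p-1},
\]
which says that $r\leq M$.
\end{proof}

Next, we count the costly blocks by grouping tasks according to their arrival times. The resulting bound holds on every sample path.

\begin{lemma}[Travel Under Congestion]
\label{lem:travel}
Let $0\leq u\leq t$, and suppose that every iteration starting in $(u,t]$ starts with at least $h$ tasks. Let $S=D(t)-D(u)$. Then the time spent traveling during $[u,t]$ is at most
\begin{equation}
\label{eq:travel}
3\eps S+\eps(t-u)+2H(N(u)+4).
\end{equation}
\end{lemma}
\begin{proof}
Let $I$ be the number of iterations starting in $(u,t]$. Each of them except possibly the last completes at least $\eta h$ tasks by time $t$. Thus $I\leq1+S/(\eta h)$, and
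\begin{equation}
\label{eq:iterations}
6HI\leq6H+\eps S.
\end{equation}
For each of these $I$ iterations, split the tasks that it completes by time $t$ into successive blocks, with fewer than $K$ tasks left over at the end. We divide the travel into three parts.

\emph{1) Travel outside these blocks.} The iteration in progress at time $u$ contributes at most $N(u)$ legs and a return trip. Each later iteration contributes at most $K-1$ legs to leftover tasks and one further trip, either to an unfinished task or to the waiting position. The total is at most $H(N(u)+1+I)$.

\emph{2) Blocks that are not costly.} There are at most $S/K$ blocks, so those of length at most $2\eps K$ contribute at most $2\eps S$. In each tour, the blocks with offset below $3H$ have combined length at most $3H+KQ\leq4H$. The total is at most $2\eps S+4HI$.

\emph{3) Costly blocks.} Cut $(u,t]$ into intervals, closed on the right, at the times $u+H,u+2H,\dots$ and at the start of every iteration. The tasks arriving in one interval form a \emph{cohort}, and each task outstanding at time $u$ is a cohort by itself. There are at most $N(u)+1+I+(t-u)/H$ cohorts. Charge each costly block to the cohort of one of its oldest tasks.

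Consider the first block charged to a given cohort, and let $a$ be its largest latent wait time. Its tour was planned at a cut, so the whole cohort had arrived by then. Hence every member of the cohort that is still outstanding when the block ends appears later in the same tour, with latent wait time at least $a-H$. By Lemma~\ref{lem:exchange}, there are at most $M$ such members. Every further block charged to the cohort services one of them. The cohort is therefore charged at most $M+1$ blocks, of combined length at most $(M+1)KQ=\eps H$. Summing over cohorts, the total is at most $H(N(u)+1+I)+\eps(t-u)$.

The three parts add up to at most
\[
2\eps S+\eps(t-u)+2H(N(u)+1)+6HI,
\]
and \eqref{eq:iterations} gives \eqref{eq:travel}.
\end{proof}

By Lemma~\ref{lem:travel}, the effect of travel on a long queue is, up to a constant, no worse than adding $3\eps$ to each service time and slowing the server to speed $1-\eps$. It remains to compare the system with such a queue.

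\begin{theorem}[Stability of $c^p$-$\Batch$]
\label{thm:stability}
In the model of Section~\ref{sec:problem}, under Assumptions~\ref{ass:load}--\ref{ass:start}, the policy $c^p$-$\Batch$ is stable for every $p\in[1,\infty)$ and every $\eta\in(0,1]$.
\end{theorem}
\begin{proof}
Let $\sigma_k$ be the duration of the $k$th service that the vehicle performs. The arrivals, the locations, any tie-breaking randomness, and $\sigma_1,\dots,\sigma_{k-1}$ determine which task is serviced $k$th, and reveal nothing about its service time. Hence the $\sigma_k$ are independent copies of $s$ and are independent of $A$. Let $\sigma_k$ for $k\leq0$ be further independent copies, and set
\[
X(r)=\sum_{i=1}^{A(r)}(\sigma_{i-h}+3\eps)-(1-\eps)r.
\]
Put $n_0=N(0)+h$ and $C=2H(n_0+4)$.

Fix $t$, and suppose that $N(t)>n_0$. Since $N(0)<n_0$ and tasks arrive one at a time, there is a last time $u<t$ at which $N$ rises to $n_0$. Then $N(u)=n_0$, and $N\geq n_0$ throughout $[u,t]$. So Lemma~\ref{lem:travel} applies, and the vehicle is never idle in $[u,t]$.

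By \eqref{eq:balance}, we have $D(u)=A(u)-h$ and $D(t)+1\leq A(t)-h$. Thus every service that occupies part of $[u,t]$ has an index $k$ with $A(u)-h<k\leq A(t)-h$. Adding service time and travel time gives
\[
t-u\leq\sum_{i=A(u)+1}^{A(t)}\sigma_{i-h}+3\eps S+\eps(t-u)+C.
\]
Substituting $S=A(t)-A(u)-(N(t)-n_0)$ yields $3\eps(N(t)-n_0)\leq C+X(t)-X(u)$, and therefore
\begin{equation}
\label{eq:domination}
3\eps(N(t)-n_0)\leq C+\sup_{0\leq r\leq t}\big(X(t)-X(r)\big).
\end{equation}
The right side is nonnegative, so \eqref{eq:domination} also holds when $N(t)\leq n_0$.

By time reversal of the compound Poisson process, the supremum in \eqref{eq:domination} has the same law as $\sup_{0\leq r\leq t}X(r)$. Our choice of $\eps$ gives $1-\eps-\lambda(\bar s+3\eps)=(1-\rho)/2>0$. Taking expectations and using \eqref{eq:pk}, we obtain
\begin{equation}
\label{eq:final}
\E[N(t)]\leq n_0+\frac{1}{3\eps}
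\left(C+\frac{\lambda\E[(s+3\eps)^2]}{1-\rho}\right).
\end{equation}
This bound is finite and does not depend on $t$.
\end{proof}

This establishes~\cite[Theorem~3]{botros}. We close with two by-products, which play no part in the proof above.

\begin{remark}[Roadmaps and Locally Optimal Tours]
The geometry entered only through a bound on travel times and a finite partition into cells within which travel takes at most $\eps$. The theorem therefore also holds for tasks at the vertices of a finite, strongly connected roadmap with asymmetric travel times, taking each vertex as a cell. Optimality entered only in Lemma~\ref{lem:exchange}, so it suffices that no reordering of $K$ consecutive tasks lowers the cost of a tour.
\end{remark}

\begin{remark}[Batch Sizes]
The recursion in~\cite{botros} concerns the number $N_k$ of tasks at the start $\theta_k$ of iteration $k$. Its mean is bounded as well. If $N_k>n_0$, let $j<k$ be the last index with $N_j\leq n_0$. The vehicle is not idle in $[\theta_j,\theta_k]$, because an iteration that follows idling starts with one task. With $n(r)=n_0+A(\theta_j+r)-A(\theta_j)$, Lemma~\ref{lem:travel} gives
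\[
(1-\eps)r\leq C+\sum_{i=1}^{n(r)}\big(\sigma_{D(\theta_j)+i}+3\eps\big)
\]
for $0\leq r\leq\theta_k-\theta_j$. So $[\theta_j,\theta_k]$ lies within the first busy period of the comparison queue started at $\theta_j$ with $n_0$ jobs and extra work $C$. The number $B_j$ of jobs in that busy period is then at least $\max\{N_k,k-j\}$. For each fixed $j$, the variable $B_j$ is the total size of a subcritical branching process whose initial and offspring numbers have finite variance. Its law does not depend on $j$, and it has a finite second moment. Hence
\[
\E[N_k]\leq n_0+\sum_{j<k}\E\big[B_j\mathbf 1\{B_j\geq k-j\}\big]
\leq n_0+\E[B_0^2].
\]
\end{remark}

\section{Conclusion}
We proved the stability theorem of~\cite{botros} for all finite $p\geq1$ and all $\eta\in(0,1]$ from one exchange of tasks, one count, and a comparison with an $M/G/1$ queue. The constants were chosen for brevity, and \eqref{eq:final} is far too large to predict wait times in practice. The proof does not decide whether $c^p$-$\Batch$ attains the heavy-load order $(1-\rho)^{-2}$ that shortest-tour policies achieve in the plane~\cite{bertsimas,pavone}.

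\end{document}
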